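# Matching the Best-Tuned Gradient Method with a Constant Number of Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates and preconditioners are usually tuned by training many times and keeping the best run. The theory of adaptive gradient methods matches only the regret *bound* of the best tuning. We determine how much computation is needed to match the loss that the best schedule would actually have incurred, on its own trajectory. For smooth convex losses, $p$ hyperparameters, stable schedules of total variation $V$, and $Q$ gradient evaluations per round, the optimal regret over $T$ rounds is
$$T\Big(\frac{1+V}{QT}\Big)^{\frac1{p+2}}+V^{1/3}T^{2/3}+\sqrt T .$$
This holds up to a factor $T^\alpha$, for any fixed $\alpha>0$, once $Q$ exceeds a constant. The upper bound is dimension-free and holds on every time interval.

In particular, a constant number of parallel runs competes with all stable warm-up and decay schedules at regret $T^{2/3+\alpha}$. No algorithm with a constant budget improves on $T^{2/3}$, even against constant learning rates.

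## 1 Introduction

Adaptive gradient methods are meant to spare us a search over hyperparameters. Lu, Xia, Arora and Hazan (2022) took this aim furthest, to whole schedules. Their method, SAMUEL, combines a few copies of an optimizer and has an AdaGrad-type regret bound on every time interval. In their experiments, five parallel copies come close to the best of 125 separately trained schedules.

Their theorem and their experiments use different benchmarks. The theorem compares the learner with a fixed point on each interval, and the preconditioner enters only through the bound. The experiments compare the learner with other training runs. Each of those runs visits its own points and sees its own gradients, and its loss can be far below what any regret bound predicts.

This paper asks whether the second comparison can be guaranteed, and with how many copies. The obstacle is that a run has a state. A hyperparameter that we are not running gives no feedback, and when we try it later we do not know where its trajectory would have been. Without strong convexity, two trajectories need never merge. We show that a constant number of copies nevertheless suffices, and we find the optimal regret exponent for every budget above a constant.

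### 1.1 Statement of our results

The benchmark is projected, preconditioned gradient descent,
$$u_{t+1}=\arg\min_{u\in\mathcal K}\Big\{\eta_t\langle\nabla\ell_t(u_t),u\rangle+\tfrac12\|u-u_t\|_{H_t}^2\Big\}. \tag{1}$$
Its starting point and its schedule $(\eta_t,H_t)$ are chosen in hindsight. The schedule takes values in a $p$-dimensional family and has total variation $V$. The learner may evaluate each loss and its gradient at $Q$ points. Define
$$\Psi(n,V,Q)=n\Big(\frac{1+V}{Qn}\Big)^{\frac1{p+2}}+V^{1/3}n^{2/3}+\sqrt n .$$

Theorem 1 gives an algorithm whose loss on every interval $I$ exceeds that of every such run by $O(T^\alpha\Psi(|I|,V,Q))$. It does not need to know $V$. Theorem 2 shows that regret $\Omega(\Psi(T,V,Q))$ is unavoidable, already for $p$ layerwise learning rates.

The last two terms of $\Psi$ remain even with unlimited computation. Our subject is the first term, which is the price of a limited budget. It says that average regret $\varepsilon$ costs about $(1+V)\varepsilon^{-(p+2)}$ evaluations in total. This is what it would cost to try each point of an $\varepsilon$-grid for $\varepsilon^{-2}$ rounds, once per unit of variation. The bound is attained although the data are adversarial, so that a trial at one time says nothing about another.

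| Method | Benchmark | Evaluations per round | Regret |
|---|---|---|---|
| Lu et al. (2022) | fixed point on an interval of length $n$ | $O(\log T)$ | $\tilde O(\sqrt n)$, adaptive to gradients |
| Zhang et al. (2018) | sequence of path length $P$ | $O(1)$ | $O(\sqrt{T(1+P)})$ |
| Hall and Willett (2013) | trajectory of one of $N$ given dynamics | $O(N)$ | $\tilde O(\sqrt T)$ |
| **Theorem 1** | every run (1) with $V=O(1)$ | $O(1)$ | $O(T^{\frac{p+1}{p+2}+\alpha})$ |
| **Theorem 2** | every run (1) with $V=0$ | $O(1)$ | $\Omega(T^{\frac{p+1}{p+2}})$ |

*Table 1. Benchmarks and costs. A run of (1) can have path length $P=\Theta(T)$.*

The main tool for the upper bound is a way to compete with $N$ learners while running only a constant number of them. Suppose each learner pays a start-up cost $c$ whenever it is launched. The combined learner then pays about $Nc$, which is the cost of launching each of them once. For the lower bound, we build a convex domain on which gradient descent, at no loss, writes its own learning rate into its iterate as a codeword.

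### 1.2 When is the tuned run a stronger benchmark?

Let $\ell_t(x)=\frac12\|x-a_t\|^2$ on the unit disc, where $a_t=(\cos\omega t,\sin\omega t)$ and $\omega$ is a small constant. Gradient descent with learning rate $1$ plays $a_{t-1}$ and pays at most $\omega^2/2$ per round.

Suppose instead that we cut time into pieces of length $n$ and compete with a fixed point on each piece. Even a constant regret per piece certifies only a loss of order $\min\{1,\omega^2n^2\}+1/n\gtrsim\omega^{2/3}$ per round. The gap between the two benchmarks is therefore linear in $T$. If the targets are noisy or change speed, the best learning rate is unknown and varies with time.

### 1.3 Related Work

**Adaptive gradient methods and adaptive regret.** AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) competes with the best bound, evaluated on the learner's own gradients. The guarantees for learning-rate tuners (Cutkosky et al., 2023) and hypergradient methods (Chu et al., 2025) also assess hyperparameters along the learner's own trajectory. Regret on all intervals was developed by Hazan and Seshadhri (2009), Daniely et al. (2015), Jun et al. (2017) and Cutkosky (2020), and was recently refined by Xie et al. (2026). Lu and Hazan (2022) reduce the number of copies it needs. These interval guarantees compare with fixed or slowly moving points.

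**Competing with dynamics.** The closest earlier work is by Hall and Willett (2013). They compete with trajectories of given nonexpansive maps, keeping one copy per map. Taking the maps to be gradient steps handles a finite menu of learning rates. For a continuum, their deviation term makes the bound at least linear in $T$ when the number of copies is fixed. Our Lemma 1 builds on their idea, with a mismatch term that is quadratic rather than linear.

Chen and Hazan (2023) compete with fixed optimizers through nonstochastic control. As they point out, their comparator is driven by disturbances recorded along the learner's trajectory. Population-based training (Jaderberg et al., 2017) is a practical method with the same goal as ours.

**Learning with limited observations.** Prediction with limited advice (Seldin et al., 2014) and Lipschitz bandits (Kleinberg et al., 2008) treat options that have no state. The exponent $(p+1)/(p+2)$ is familiar from the latter. The usual way to handle state is to group rounds into batches (Arora et al., 2012), which worsens the exponent.

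Our reduction avoids this loss. It borrows the stacking of learners on a residual from Streeter and Golovin (2008), and the use of several time scales from memory-bounded prediction (Peng and Zhang, 2023; Peng and Rubinstein, 2023). It also uses fixed share (Herbster and Warmuth, 1998), with rare switching in the spirit of Geulen et al. (2010).

## 2 Setting and Preliminaries

**Online optimization with a budget.** The domain $\mathcal K\subset\mathbb R^d$ is compact and convex. The losses $\ell_1,\dots,\ell_T$ are fixed in advance and unknown to the learner. In round $t$ the learner plays $x_t\in\mathcal K$. It may then make up to $Q$ adaptive *calls*, each returning $(\ell_t(x),\nabla\ell_t(x))$ at a point $x\in\mathcal K$. For a sequence $x$ and an interval $I$, write $\ell_I(x)=\sum_{t\in I}\ell_t(x_t)$.

**Assumption 1.** Each $\ell_t$ is convex and $L$-smooth on $\mathbb R^d$. For $x\in\mathcal K$ we have $\|x\|\le D$ and $\|\nabla\ell_t(x)\|\le G$.

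**Assumption 2.** The family $\Theta$ consists of pairs $\theta=(\eta,H)$, where $0\le\eta\le\bar\eta$ and $H$ is symmetric with eigenvalues in $[1,\kappa]$. The steps are stable: $\bar\eta L<2$.

We use the distance
$$\rho(\theta,\theta')=\max\{|\eta-\eta'|/\bar\eta,\ \|H-H'\|_{\rm op}/\kappa\}\le1.$$
All balls are closed balls of $(\Theta,\rho)$.

**Assumption 3.** There are $p\ge1$ and $A\ge1$ such that, for $0<r'\le r\le1$, every ball of radius $r$ is covered by at most $A(r/r')^p$ balls of radius $r'$.

Scalar learning rates have $p=1$. Diagonal and full preconditioners have $p=O(d)$ and $p=O(d^2)$.

A *run* on $I=[s,e]$ is a sequence generated by (1) from any $u_s\in\mathcal K$ and any schedule $\theta_s,\dots,\theta_e\in\Theta$. Its variation is $V(u)=\sum_{t=s}^{e-1}\rho(\theta_t,\theta_{t+1})$. The restriction of a run to a subinterval is again a run.

In the upper bounds, $C$ denotes constants that may depend on $D,G,L,\bar\eta,\kappa,p,A,\alpha$, but not on $d,T,Q,V$. Multiplying the losses by a constant and dividing the learning rates by it leaves all runs unchanged. In the upper bounds we may therefore assume $|\ell_t(x)-\ell_t(y)|\le1$ on $\mathcal K$.

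**The multiplicative weight method.** For $n$ experts with losses in $[0,1]$, one can choose weights deterministically so that the regret to every expert on every interval $I$ is $O(\sqrt{|I|}\log(nT))$ (Daniely et al., 2015; Jun et al., 2017). Given sequences $x^1,\dots,x^n$ in $\mathcal K$, we call their average under these weights their *mixture* $x$. Computing it takes one call per sequence per round.

We always have $n\le T^{O(1)}$. By convexity, for every $i$, every $I$ and every $\varepsilon\in(0,1]$,
$$\ell_I(x)\le\ell_I(x^i)+\varepsilon|I|+c_\varepsilon,\qquad c_\varepsilon=C\log^2(T)/\varepsilon\ge1. \tag{2}$$

## 3 An Algorithm with a Constant Number of Runs

**Theorem 1.** *Under Assumptions 1–3, for every $\alpha\in(0,1]$ there is $Q_0=Q_0(\alpha,p,A)$ with the following property. For every $Q\ge Q_0$ there is a randomized algorithm, making at most $Q$ calls per round, such that with probability at least $1-1/T$,*
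$$\ell_I(x)-\ell_I(u)\le C\,T^\alpha\,\Psi(|I|,V(u),Q)$$
*simultaneously for all intervals $I\subseteq[1,T]$ and all runs $u$ on $I$.*

We build the algorithm from learners that handle larger and larger parts of $\Theta$. A learner can be launched in any round. Its *width* is the largest number of calls it makes in a round. All proofs are in the appendix.

**Definition.** A learner is an *$(a,b,c)$-tuner* for sets $S_1,\dots,S_N\subseteq\Theta$, with failure probability $\zeta$, if the following holds for every launch time. With probability at least $1-\zeta$, its plays satisfy
$$\ell_I(x)-\ell_I(u)\le a|I|+bV(u)+c$$
for all intervals $I$ from the launch onward, and all runs $u$ on $I$ whose schedule stays within a single $S_i$.

A small ball needs only one run, whose learning rate is slightly larger than every rate in the ball.

**Lemma 1.** *Let $(\eta,H)\in\Theta$ and $\varepsilon\in(0,1]$. Update (1) with the constant hyperparameters $(\eta+2\varepsilon\bar\eta,H)$, from any starting point, is a deterministic $(C\varepsilon,C/\varepsilon^2,C/\varepsilon)$-tuner for the ball of radius $\varepsilon$ around $(\eta,H)$.*

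The next lemma is the core of the construction.

**Lemma 2.** *Let $J\ge1$ be an integer with $\beta:=\lceil T^{1/J}\rceil\ge(2J+6)^2$. Suppose that for each $i\le N$ we have an $(a,b,c)$-tuner for $S_i$, of width at most $W\ge1$ and failure probability at most $\zeta\in(0,1)$. Suppose also that $c\ge c_\varepsilon$, and put $\Lambda=\ln(NT^2/\zeta)+3$. Then there is an*
$$\big(a+2\varepsilon,\ b,\ O(J\beta^3\Lambda Nc)\big)\text{-tuner for }S_1,\dots,S_N,$$
*of width $O(J^3W)$ and failure probability at most $5JNT\zeta$.*

The width does not depend on $N$. The learner is a stack of $2J$ layers. Each layer receives an *incumbent* sequence $y$ from the layer below and removes most of its regret.

To describe a layer, divide the time since launch into *blocks* of length $\beta^j$, for each level $j=0,\dots,J$. For each $i$ and each block $B$, let $x^{i,B}$ be an independent copy of learner $i$ that is launched at the start of $B$ and stopped at its end. Only a few of these copies are ever executed.

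Put $M=3\beta c$. Define the *advantage* and the *credit* of learner $i$ on $B$ by
$$\Delta_i(B)=\ell_B(y)-\ell_B(x^{i,B})-2c,\qquad
\gamma_i(B)=\operatorname{clip}_{[0,M]}\Big(\Delta_i(B)-\sum_{B'\subsetneq B}\gamma_i(B')\Big). \tag{3}$$
A block receives credit only for advantage that its sub-blocks have not already claimed. As a result, one small cap $M$ serves all time scales, and credits can be estimated from very few samples.

> **Algorithm 1: One layer**
>
> **Input:** an incumbent $y$ and learners $1,\dots,N$.
>
> **Initialize:** let $w$ be uniform on $[N]$, draw a *favorite* $f\sim w$, and create one *slot* for each level.
>
> **In each round:**
>
> 1. For each block $B$ that starts now, draw $k_B$ uniformly from $[N]$. During $B$, execute the copies $x^{k_B,B'}$ for all blocks $B'\subseteq B$.
> 2. For each block $B$ that starts now, execute $x^{f,B}$ in the slot of its level until $B$ ends.
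> 3. Play the mixture $y'$ of the incumbent and the $J+1$ slots.
> 4. Process the blocks $B$ that end now, shortest first. With probability $\gamma_{k_B}(B)/(\beta M)$, cast a *vote* for $k=k_B$. After each vote, set
> $$w_i\leftarrow\Big(1-\frac1{2T}\Big)\frac{w_i\,(1+\mathbf 1[i=k]/\beta)}{1+w_k/\beta}+\frac1{2NT}\quad\text{for all }i,$$
> and draw a new favorite $f\sim w$.

A copy that is requested more than once is executed only once. Theorem 1 follows by applying Lemma 2 a constant number of times, to balls of increasing radius. This hierarchy makes small movements of the schedule cheap.

### 3.1 Learning Rate Schedules and Finite Menus

A monotone learning rate schedule has $V\le1$, and a warm-up followed by any decay has $V\le2$. Taking $p=1$ in Theorem 1 gives the following.

**Corollary 1.** *For every $\alpha>0$, a constant number of calls per round gives regret $O(T^{2/3+\alpha})$, with high probability, against the actual loss of every unimodal learning rate schedule with values in $[0,\bar\eta]$.*

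The schedule is chosen in hindsight, so it may be one that an adaptive rule would have generated on its own trajectory. For example, the corollary covers scalar AdaGrad under every tuning whose steps stay below $\bar\eta$.

The grid search in Lu et al. (2022) uses a finite menu and a few phases. For that benchmark the dependence on $T$ is better.

**Corollary 2.** *Suppose $\Theta$ has $N$ elements, and let $k\ge1$ be given. With a number of calls per round that depends only on $\alpha$, one can achieve regret $O(T^\alpha\sqrt{NkT})$, with high probability, against all runs with at most $k$ constant phases and arbitrary switching times. The hidden constant does not depend on $N$ or $k$.*

## 4 A Matching Lower Bound

Split the coordinates into $p$ groups. Let $\Theta_p$ consist of the pairs $(\eta,H)$ in which $\eta\in[0,1]$ and $H$ is $h_k$ times the identity on group $k$, with $h_1=2$ and $h_2,\dots,h_p\in[1,4]$. This is a global learning rate together with $p-1$ layerwise multipliers. It satisfies Assumptions 2 and 3 with $\bar\eta=1$, $\kappa=4$ and $L=1$.

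**Theorem 2.** *For every integer $p\ge1$ there is $c_p>0$ with the following property. For all integers $T,Q\ge1$ and all $V\in[0,T]$, there is a domain on which every randomized algorithm with $Q$ calls per round satisfies*
$$\mathbb E\,\ell_{[1,T]}(x)-\ell_{[1,T]}(u)\ge c_p\,\Psi(T,V,Q)$$
*for some fixed loss sequence and some run $u$ in $\Theta_p$ with $V(u)\le V$. The instance satisfies Assumption 1 with $D=\sqrt{3p}$, $G=16\sqrt p$ and $L=1$.*

The construction for the first term repeats an epoch of $O(m^2)$ rounds with three parts.

1. Public linear losses drive $m^p$ different tunings into disjoint regions of the domain.
2. A single loss, which vanishes outside the region of one secret tuning, moves that run toward a random vector $\sigma$.
3. The remaining losses reward correlation with $\sigma$, at a rate of order $1/m$ per round.

The learner can inspect only $Q$ regions per epoch. It therefore needs about $m^{p+2}/Q$ rounds to find the secret.

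The first part is the delicate one. Predictable losses would let the learner gain more by anticipating them than the secret is worth. We use losses of mean zero and let the projection do the work.

**Remark.** For $V=0$, regret $O(\sqrt T)$ requires $Q=\Omega(T^{p/2})$. This is the size of a full grid of spacing $T^{-1/2}$.

## 5 Conclusion

The loss of the best-tuned run, and not only its regret bound, can be matched on every interval with constant overhead. The optimal regret exponent is determined by the number of hyperparameters, the variation of the schedule and the budget.

Our bounds differ by a factor $T^\alpha$. The constant $Q_0$ grows like $(2/\alpha)^{O(1/\alpha)}$, so we do not propose the algorithm for practical use as it stands. The lower bound uses a high-dimensional domain and a budget that is enforced in each round. We have not treated momentum, nonconvex losses, or budgets that can be saved for later rounds.

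## A Appendix

### A.1 Proof of Lemma 1

Let $x$ be the learner's sequence. Let $u$ be a run on $I=[s,e]$ whose schedule stays in the ball. Define $u_{e+1}$ and $x_{e+1}$ by (1), and put $\theta_{e+1}=\theta_e$. Write $\|z\|_*^2=z^\top H^{-1}z\le\|z\|^2$, and set
$$\lambda_t=\eta+2\varepsilon\bar\eta-\eta_t\in[\varepsilon\bar\eta,3\varepsilon\bar\eta],\qquad g_t=\nabla\ell_t(x_t),\qquad v_t=\eta_t\big(g_t-\nabla\ell_t(u_t)\big).$$

The optimality conditions for (1) are
$$Hx_{t+1}=Hx_t-(\eta_t+\lambda_t)g_t-n_t,\qquad H_tu_{t+1}=H_tu_t-\eta_t\nabla\ell_t(u_t)-n_t',$$
where $n_t$ and $n_t'$ lie in the normal cones of $\mathcal K$ at $x_{t+1}$ and $u_{t+1}$. In particular, $\langle n_t-n_t',x_{t+1}-u_{t+1}\rangle\ge0$.

We follow the vector $z_t=Hx_t-H_tu_t$ through the two intermediate values
$$z^+=z_t-\lambda_tg_t-v_t,\qquad z'=z^+-(n_t-n_t')=Hx_{t+1}-H_tu_{t+1}.$$

*Gradient step.* We have $z_t=H(x_t-u_t)+\xi$, where $\xi=(H-H_t)u_t$ satisfies $\|\xi\|\le\kappa D\varepsilon$. Expanding the square gives
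$$\|z^+\|_*^2=\|z_t\|_*^2-2\langle\lambda_tg_t+v_t,x_t-u_t\rangle+\|v_t+\lambda_tg_t-\xi\|_*^2-\|\xi\|_*^2 .$$
A convex $L$-smooth function satisfies $\langle\nabla\ell(x)-\nabla\ell(u),x-u\rangle\ge\|\nabla\ell(x)-\nabla\ell(u)\|^2/L$ (Nesterov, 2004, Theorem 2.1.5). With $\mu=2/(\bar\eta L)-1>0$, this gives $2\langle v_t,x_t-u_t\rangle\ge(1+\mu)\|v_t\|^2$. By Young's inequality,
$$\|v_t+\lambda_tg_t-\xi\|_*^2\le(1+\mu)\|v_t\|^2+(1+1/\mu)\|\lambda_tg_t-\xi\|^2 .$$
The terms in $v_t$ cancel, leaving
$$\|z^+\|_*^2\le\|z_t\|_*^2-2\lambda_t\langle g_t,x_t-u_t\rangle+C\varepsilon^2 .$$

*Projection.* Similarly, $z'=H(x_{t+1}-u_{t+1})+\xi'$ with $\|\xi'\|\le\kappa D\varepsilon$. Hence
$$\|z^+\|_*^2=\|z'\|_*^2+2\langle n_t-n_t',x_{t+1}-u_{t+1}\rangle+\|n_t-n_t'+\xi'\|_*^2-\|\xi'\|_*^2\ge\|z'\|_*^2-C\varepsilon^2 .$$

*Change of preconditioner.* We have $z_{t+1}-z'=(H_t-H_{t+1})u_{t+1}$, and both $z_{t+1}$ and $z'$ have norm at most $2\kappa D$. Therefore $\|z_{t+1}\|_*^2\le\|z'\|_*^2+C\rho(\theta_t,\theta_{t+1})$.

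Combining the three steps and using convexity,
$$\ell_t(x_t)-\ell_t(u_t)\le\frac{\|z_t\|_*^2-\|z_{t+1}\|_*^2}{2\lambda_t}+C\varepsilon+\frac{C\rho(\theta_t,\theta_{t+1})}{\varepsilon}.$$
By summation by parts, the first terms add up to at most
$$C\Big(\frac1{\lambda_s}+\sum_{t=s}^{e-1}\Big|\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\Big|\Big)\le\frac C\varepsilon+\frac{CV(u)}{\varepsilon^2}.$$
The remaining terms add up to at most $C\varepsilon|I|+CV(u)/\varepsilon$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

Stack $2J$ layers with independent randomness. The first incumbent is a fixed point of $\mathcal K$, and the output of each layer is the incumbent of the next.

A layer executes at most $(J+1)(J+2)$ copies at a time. Each copy needs $W$ calls of its own and one call at the point it plays. The incumbent needs one more. The total width is therefore $O(J^3W)$.

We use the following concentration bound. Let $X_n\in[0,1]$ be adapted, with conditional means $\mu_n$, and let $\delta\in(0,1]$. Then each of the inequalities
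$$\sum X_n\le(1+\delta)\sum\mu_n+\Lambda/\delta,\qquad\sum X_n\ge(1-\delta)\sum\mu_n-\Lambda/\delta \tag{4}$$
fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality, because the conditional mean of $e^{\pm\delta X_n}$ is at most $e^{(\pm\delta+\delta^2)\mu_n}$.

Consider one layer. Condition on its incumbent and on all the copies $x^{i,B}$, whether executed or not. Since the losses are fixed, these are independent of the random choices made in Algorithm 1. All credits are now fixed numbers. Only blocks that end by round $T$ matter, and there are at most $2T$ of them. For an interval $P$, put $\Gamma_i(P)=\sum_{B\subseteq P}\gamma_i(B)$.

**Step 1: credit can be collected.** For every $i$ and $P$ there is a family $\mathcal F$ of disjoint blocks in $P$ such that
$$\Gamma_i(P)\le\sum_{B\in\mathcal F}\Delta_i(B). \tag{5}$$
To see this, take the maximal blocks among those in $P$ with positive credit. They contain all the credit in $P$, and by (3) each of them satisfies $\Gamma_i(B)\le\Delta_i(B)$.

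**Step 2: regret creates credit.** Suppose all copies meet their guarantees. Let $u$ be a run on $I$ whose schedule stays in $S_i$. Put $\rho_t=\rho(\theta_t,\theta_{t+1})$, with $\rho_t=0$ in the last round of $I$. For $P\subseteq I$ define
$$Z(P)=\sum_{t\in P}\big(\ell_t(y_t)-\ell_t(u_t)-a-b\rho_t\big).$$
For a block $B\subseteq I$, the guarantee of $x^{i,B}$ gives $\Delta_i(B)\ge Z(B)-3c$.

We claim that also $\Gamma_i(B)\ge Z(B)-3c$. By (3),
$$\Gamma_i(B)\ge\min\Big\{\Delta_i(B),\ M+\sum_{B'\text{ child of }B}\Gamma_i(B')\Big\}.$$
At level $0$ the second entry is $M\ge1\ge Z(B)$. At a higher level, induction shows that it is at least $M+Z(B)-3\beta c=Z(B)$. This proves the claim.

The interval $I$ is a disjoint union of at most $2\beta(J+1)$ blocks, so
$$\Gamma_i(I)\ge Z(I)-2(J+1)M. \tag{6}$$

**Step 3: the favorite earns almost the best credit.** Fix $I$, and let $\mathcal B$ be the set of blocks that end in $I$. These blocks are processed consecutively. Let $f_B$ be the favorite just before $B$ is processed, and define
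$$\Gamma^*=\max_i\sum_{B\in\mathcal B}\gamma_i(B),\qquad X=\sum_{B\in\mathcal B}\gamma_{f_B}(B).$$
Let $i^*$ attain the maximum. Put $\delta=1/\beta$, $E=\beta\Lambda$ and $U=N\beta M$. Each block $B$ independently casts a vote for $i$ with probability $\gamma_i(B)/U$.

Among the votes cast by $\mathcal B$, let $n$ be the total number, $n_*$ the number for $i^*$, and $Y$ the number that go to the current favorite. Let $\Sigma$ be the sum, over these votes, of the weight of the recipient just before the vote. Except with probability $4e^{-\Lambda}$,
$$n\le2N\Gamma^*/U+E,\qquad n_*\ge(1-\delta)\Gamma^*/U-E,$$
$$Y\ge(1-\delta)\Sigma-E,\qquad Y\le(1+\delta)X/U+E .$$
Each of these is an application of (4).

- The first two follow directly from the independence of the votes.
- For the third, condition on the whole sequence of votes. This determines the weights. Each vote meets a separately drawn favorite, so $Y$ is a sum of independent indicators with total mean $\Sigma$.
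- For the fourth, reveal $k_B$ and the coin of $B$ only when $B$ is processed. The favorite $f_B$ depends on neither of them. So $B$ votes for $f_B$ with conditional probability $\gamma_{f_B}(B)/U$.

It remains to compare $\Sigma$ with $n_*$. All weights lie in $[1/(2NT),1]$, and there are at most $2T$ votes. Following $\ln w_{i^*}$ through the updates gives
$$\ln(2NT)\ge n_*\ln(1+\delta)-\delta\Sigma-2 .$$
Hence $\Sigma\ge(1-\delta)n_*-E$. Chaining the inequalities, we obtain
$$X\ge(1-4/\beta)\Gamma^*-4UE,\qquad nM\le2\Gamma^*/\beta+ME. \tag{7}$$

**Step 4: the layer removes most of the regret.** The votes cut $I$ into at most $n+1$ periods $P$, each with a single favorite $f_P$. Call a block $B\in\mathcal B$ *intact* if $B\subseteq I$ and no vote is cast between its start and its processing. An intact block lies in one period $P$ and has $f_B=f_P$.

Every other block of $\mathcal B$ contains the first round of $I$ or a round with a vote. There are at most $(J+1)(n+1)$ such blocks, so
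$$\sum_P\Gamma_{f_P}(P)\ge X-(J+1)(n+1)M .$$

Apply (5) to each period $P$ with $i=f_P$, and let $\mathcal F$ be the union of the resulting families. On each block $B\in\mathcal F$, a slot plays the corresponding copy $x^{f_P,B}$ throughout. Apply (2) to that slot on $B$, and to the incumbent on each of the at most $|\mathcal F|+1$ gaps. The term $2c$ in the definition of $\Delta_i(B)$ pays for all but one of the additive costs. Thus
$$\ell_I(y')\le\ell_I(y)-\sum_P\Gamma_{f_P}(P)+\varepsilon|I|+c .$$
Put $\tau=(2J+6)/\beta$ and note that $UE=3\beta^3\Lambda Nc$. By (7),
$$\ell_I(y')\le\ell_I(y)-(1-\tau)\Gamma^*+\varepsilon|I|+O(J\beta^3\Lambda Nc).$$
Let $Z'$ be defined like $Z$, with $y'$ in place of $y$. Since $\Gamma^*\ge\Gamma_i(I)$, inequality (6) gives
$$Z'(I)\le\tau Z(I)+\varepsilon|I|+O(J\beta^3\Lambda Nc). \tag{8}$$

**Step 5: iteration.** The first incumbent has $Z(I)\le T$. The condition on $\beta$ gives $\tau\le\beta^{-1/2}\le1/2$, and hence $\tau^{2J}T\le1$. Iterating (8) through the $2J$ layers, the final output satisfies
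$$Z(I)\le2\varepsilon|I|+O(J\beta^3\Lambda Nc),$$
which is the required guarantee.

The events we used do not depend on $u$. Some copy fails with probability at most $2J\cdot2NT\zeta$. Step 3 fails for some layer and some interval with probability at most $2J\cdot4T^2e^{-\Lambda}\le J\zeta$. The sum is at most $5JNT\zeta$. ∎

### A.3 Proof of Theorem 1

Set $R=\lceil4/\alpha\rceil$ and $J=R^2$. We may assume that $T$ exceeds a suitable constant, since otherwise the claim is trivial.

**Passing to a larger set.** Suppose $S$ is covered by balls of radius $r/2$, and a learner is an $(a,b,c)$-tuner for the concentric balls of radius $r$. Then
$$\text{it is an }(a,\ b+2c/r,\ c)\text{-tuner for }S. \tag{9}$$
To prove this, cut a run into pieces greedily. Each piece starts within $r/2$ of some center, and ends just before the schedule leaves the ball of radius $r$ around that center. Between the starts of consecutive pieces, the schedule moves by more than $r/2$. So there are at most $1+2V(u)/r$ pieces, and adding their guarantees gives (9).

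**The base tuner.** Fix $q\ge1$ and $\varepsilon\in[T^{-1/2},1]$, and put $r_0=\min\{1,\varepsilon q^{1/p}\}$. Cover any given ball of radius $r_0$ by at most $A(2r_0/\varepsilon)^p\le A2^p\min\{q,T^{p/2}\}$ balls of radius $\varepsilon/2$. Run the learner of Lemma 1 for each center, and play their mixture.

By (2) and (9), this is a deterministic $(C\varepsilon,b_0,c_0)$-tuner for the given ball, with
$$c_0=C\log^2(T)/\varepsilon\ge c_\varepsilon,\qquad b_0=Cc_0/\varepsilon .$$
Its width is at most $A2^pq$.

**The recursion.** For $k\le R$ let $r_k=r_0^{1-k/R}$. Consecutive radii have ratio $s=r_0^{-1/R}\le T^{1/(2R)}$. A ball of radius $r_k$ is covered by $N\le A(2s)^p$ balls of radius $r_{k-1}/2$. Apply Lemma 2 to the tuners for the concentric balls of radius $r_{k-1}$, and then apply (9).

Each level multiplies the failure probability by $T^{O(1)}$. Starting from the bound $\zeta=T^{-C}$ with $C$ large enough, the final failure probability is at most $T^{-2}$, and $\Lambda=O(\log T)$ at every level. The first parameter of the tuner remains $O(\varepsilon)$, and the other two satisfy
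$$c_k\le C\beta^3\log(T)\,s^pc_{k-1},\qquad b_k=b_{k-1}+2c_k/r_{k-1}.$$
Put $F=(C\beta^3\log T)^R$. Then $c_k\le F(r_k/r_0)^pc_0$. Since $p\ge1$ and $r_k\le1$, it follows that $c_k/r_{k-1}\le Fs\,r_0^{-p}c_0$. Moreover,
$$r_0^{-p}\le1+\frac1{q\varepsilon^p},\qquad Fs\log^2T\le CT^{3.5/R}\log^{R+2}T\le CT^\alpha .$$
A ball of radius $r_R=1$ is all of $\Theta$. We have therefore built a learner whose regret against every run of variation $V$, on every interval $I$, is at most
$$C\varepsilon|I|+CT^\alpha\Big(\frac{1+V}{q\varepsilon^{p+1}}+\frac V{\varepsilon^2}+\frac1\varepsilon\Big). \tag{10}$$

**Choosing $\varepsilon$.** Run this learner for each $\varepsilon=T^{-j/(2R)}$, $j=0,\dots,R$, and play the mixture. This adds $O(\sqrt{|I|}\log T)$ to the regret. The total failure probability is at most $(R+1)T^{-2}\le1/T$. The total width is at most $Q_0q$, where $Q_0=A2^pR^{O(R)}$. Set $q=Q/Q_0$.

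Given $I$ and $V$, let
$$\varepsilon^*=\max\Big\{\Big(\frac{1+V}{q|I|}\Big)^{\frac1{p+2}},\ \Big(\frac V{|I|}\Big)^{1/3},\ |I|^{-1/2}\Big\},$$
so that $\varepsilon^*|I|\le C\Psi(|I|,V,Q)$. If $\varepsilon^*\ge1$, the trivial regret bound $|I|$ suffices. Otherwise, one of the values of $\varepsilon$ lies in $[\varepsilon^*,T^{1/(2R)}\varepsilon^*]$. For that value, (10) is at most $CT^\alpha\varepsilon^*|I|$. ∎

### A.4 Proof of Corollary 2

The claim is trivial if $Nk>T$ or if $T$ is below a constant. Otherwise set $\varepsilon=\sqrt{Nk/T}$. Lemma 1 gives a tuner for each element of $\Theta$. Merge these by one application of Lemma 2, with $c=C\log^2(T)/\varepsilon$, $J=\lceil4/\alpha\rceil$ and $\zeta=T^{-4}$. Neither lemma uses Assumption 3.

On a constant phase $I$ the variation is zero, so the regret is at most $C\varepsilon|I|+CT^\alpha N/\varepsilon$. Summing over the phases gives the claim. ∎

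### A.5 A Domain That Records the Learning Rate

Fix an integer $m\ge2$. Let $n$ be the power of two in $[m^2,2m^2)$, and put $\delta=1/(32m)$. Let $w^1,\dots,w^m\in\{\pm1\}^n$ be distinct rows of a Hadamard matrix, so that any two differ in $n/2$ places.

For $i\in[m]$ and $s\in\{\pm1\}$, define the rate $a_i=\frac14(1+i/m)$ and the following points of the plane:
$$o=(0,1),\qquad q_{s,i}=(16sa_i,0),\qquad\nu_{s,i}=\frac{q_{s,i}-o}{\|q_{s,i}-o\|},\qquad v_{s,i}=o+\nu_{s,i}.$$

We work with points $(c,y)$, where $c=(c_1,\dots,c_{n+1})\in(\mathbb R^2)^{n+1}$ and $y\in[-\delta,\delta]^n$. Call such a point a *generator of type $j$* if, for some $s$ and $i$:

- $c_j=v_{s,i}$, and $c_{j'}=0$ for all $j'\ne j$;
- $y_j=\delta w^i_j$, unless $j=n+1$, in which case $y$ is unrestricted in its cube.

Let $\mathcal C$ be the convex hull of all generators.

**Lemma 3.** *Start from a generator of type $j_0\ne j$. Take a gradient step with rate $a_i$ on the loss $-16s\,\langle(1,0),c_j\rangle$, and project onto $\mathcal C$. The result is the generator $u'$ of type $j$ that has $c_j=v_{s,i}$, has $y_j=\delta w^i_j$ if $j\le n$, and leaves the other coordinates of $y$ unchanged.*

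*Proof.* Write $q,\nu,v$ for $q_{s,i},\nu_{s,i},v_{s,i}$. Since $4<\|q\|\le8$, we have $q-v=\lambda\nu$ with $\lambda>3$. We also have
$$\langle\nu,v\rangle=1-\frac1{\|q-o\|}>\frac34,\qquad\|v\|^2=2-\frac2{\|q-o\|}<2 .$$

The second coordinate of $\nu$ is $-(1+\|q\|^2)^{-1/2}$. Its derivative with respect to $\|q\|$ exceeds $1/66$ on $[4,8]$. For different indices $i$, the values of $\|q\|$ are at least $4/m$ apart. Hence $\|\nu_{s',i'}-\nu\|\ge1/(17m)$ whenever $i'\ne i$.

Let $r$ be the unprojected point minus $u'$. Its only nonzero components are the old $c_{j_0}$ in position $j_0$, the vector $\lambda\nu$ in position $j$, and, if $j\le n$, a number of size at most $2\delta$ in coordinate $y_j$. It suffices to show that $\langle r,g-u'\rangle\le0$ for every generator $g$.

If $g$ does not have type $j$, then
$$\langle r,g-u'\rangle\le2-\lambda\langle\nu,v\rangle+4\delta^2\le2-\tfrac94+4\delta^2<0 .$$
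If $g$ has type $j$, with parameters $(s',i')$, then
$$\langle r,g-u'\rangle\le-\tfrac\lambda2\|\nu_{s',i'}-\nu\|^2+4\delta^2\,\mathbf 1[i'\ne i]\le0,$$
because $\frac32(17m)^{-2}>(16m)^{-2}=4\delta^2$. ∎

### A.6 Proof of Theorem 2

It is enough to prove a lower bound for each term of $\Psi$ separately. We use random loss sequences that do not depend on the learner. Averaging then yields a fixed sequence.

**The term $\sqrt T$.** Use one coordinate with domain $[-1,1]$ in group 1, and fix the other coordinates at $0$. Let the losses be $\pm x$ with independent fair signs. The learner's expected loss is $0$. By Khintchine's inequality, a run with $\eta=0$ at the better endpoint has expected loss at most $-\sqrt{T/2}$.

**The term $V^{1/3}T^{2/3}$.** Assume $V>0$, use the same domain, and let $k=\lceil4(T/V)^{1/3}\rceil\ge4$. A cycle consists of $k$ losses $x$, then $k$ losses $-x$, then $50k^2$ losses $\pm x$ with fair signs.

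The run uses $\eta=4/k$ in one of the first two parts, and $\eta=0$ otherwise. Its step size is then $2/k$, so it can reach whichever endpoint is better for the third part. The expected regret per cycle is at least $5k-4k=k$, and the variation per cycle is at most $8/k$.

Play $\lfloor T/(52k^2)\rfloor$ cycles, followed by zero losses. The total variation is at most $V$. If there is at least one cycle, the regret is at least $T/(104k)=\Omega(V^{1/3}T^{2/3})$. If there is none, then $V^{1/3}T^{2/3}=O(\sqrt T)$ and the previous bound applies.

**The budget term.** We use the notation of Section A.5, with $m$ chosen at the end. Let
$$\mathcal K=\mathcal C^p\times[-\delta,\delta]^n .$$
The $k$-th copy of $\mathcal C$, with coordinates $(c^{(k)},y^{(k)})$, belongs to group $k$. The last factor, with coordinates $z$, belongs to group 1. Every point of $\mathcal K$ has norm at most $\sqrt{3p}$.

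A *secret* is a vector $\mathbf i=(i_1,\dots,i_p)\in[m]^p$. Its tuning is $\eta=2a_{i_1}$ and $h_k=2a_{i_1}/a_{i_k}$, which lies in $\Theta_p$. Since $\mathcal K$ is a product, update (1) with this tuning is Euclidean projected gradient descent with rate $a_{i_k}$ in group $k$.

Write $y$ for the concatenation of the $y^{(k)}$, and $w^{\mathbf i}$ for the concatenation of the $w^{i_k}$. Define
$$U_{\mathbf i}=\{x\in\mathcal K:\ \langle w^{\mathbf i},y\rangle>(p-\tfrac12)n\delta\}.$$
These regions are pairwise disjoint. Indeed, for $\mathbf i\ne\mathbf i'$ the vector $w^{\mathbf i}+w^{\mathbf i'}$ has at least $n/2$ zero entries, so $\langle w^{\mathbf i}+w^{\mathbf i'},y\rangle\le(2p-1)n\delta$.

*The losses.* An epoch with secret $\mathbf i$ uses a fresh uniform $\sigma\in\{\pm1\}^n$ and has $2n+2$ rounds.

1. *Writing.* For $j=1,\dots,n+1$, the loss is $-16s\sum_k\langle(1,0),c_j^{(k)}\rangle$, with a fresh fair sign $s$.
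2. *Hint.* For one round, the loss is
$$\frac{\max\{0,\phi(x)\}^2}{2(p+1)n},\qquad\phi(x)=\langle w^{\mathbf i},y\rangle-\tfrac18\langle\sigma,z\rangle-(p-\tfrac38)n\delta .$$
3. *Payoff.* For $j=1,\dots,n$, the loss is $-\sigma_jz_j$.

Since $\|\nabla\phi\|^2\le(p+1)n$, the hint loss is convex and $1$-smooth. On $\mathcal K$ we have $\phi\le n\delta/2$, so all the losses have gradients of norm at most $16\sqrt p$. On $\mathcal K\setminus U_{\mathbf i}$ we have $\phi\le0$, so the hint loss and its gradient vanish there.

Put $C_p=2048(p+1)$ and $E=\lfloor m^p/(C_pQ)\rfloor$, and suppose $E\ge1$. Play $\lfloor T/(2n+2)\rfloor$ epochs, followed by zero losses. Group the epochs into *stages* of $E$ epochs, the last possibly shorter. Draw an independent uniform secret for each stage.

*The loss of the run.* The run starts with $z=0$ and with a fixed generator of type $n+1$ in each copy of $\mathcal C$. It always uses the tuning of the current secret.

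By Lemma 3, it has $c^{(k)}_j=0$ when writing round $j$ begins, so it pays nothing during writing. After writing, it has $y=\delta w^{\mathbf i}$, and each of its components in $\mathcal C$ is a generator of type $n+1$.

In the hint round it therefore has $n\delta/4\le\phi\le n\delta/2$, and it pays at most $n\delta^2/(8(p+1))$. The step shrinks $y$ within its cube, so the components remain generators of type $n+1$. The payoff rounds do not change them, so Lemma 3 applies again in the next epoch.

The same step moves each $z_j$ in the direction $\sigma_j$ by at least
$$\xi=\frac14\cdot\frac{n\delta/4}{(p+1)n}\cdot\frac18=\frac\delta{128(p+1)},$$
before clipping. The new value satisfies $\sigma_jz_j'\ge\min\{\sigma_jz_j+\xi,\delta\}$. Since $\sigma_j$ is independent of $z_j$,
$$\mathbb E[\sigma_jz_j'\mid z_j]\ge\tfrac12(-|z_j|+\xi)+\tfrac12|z_j|=\xi/2 .$$
This coordinate does not move again before its payoff round. Using $\delta\le1/64$, the expected loss of the run in each epoch is at most
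$$\frac{n\delta^2}{8(p+1)}-\frac{n\delta}{256(p+1)}\le-\frac{n\delta}{512(p+1)}. \tag{11}$$

*The loss of the learner.* Writing rounds have expected loss $0$, and hint losses are nonnegative. For the payoff rounds, fix a stage. Compare the real game with the game in which the hint losses of this stage are replaced by zero, using the same randomness.

In the modified game, the learner's plays and calls during the stage are independent of the stage's secret. Each payoff round has expected loss $0$, because its sign has not been revealed. The learner makes at most $EQ$ calls in the hint rounds of the stage, and each call lies in at most one region. So some call lies in the secret region with probability at most $EQ/m^p\le1/C_p$.

Outside this event, the learner behaves identically in the two games. On this event, its loss in a payoff round changes by at most $2\delta$. Its expected loss in each epoch is therefore at least
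$$-\frac{2n\delta}{C_p}=-\frac{n\delta}{1024(p+1)} .$$
Together with (11), this gives expected regret at least $n\delta/(1024(p+1))$ per epoch. If at least one epoch is played, the total is $\Omega(T/(pm))$.

*Choosing $m$.* Let $S=\lfloor V\rfloor+1$ and $m_0=(QT/S)^{1/(p+2)}$. The first term of $\Psi$ is at most $2T/m_0$.

If $m_0^p<Q$, then $m_0^2>T/S$. Hence
$$T/m_0<\sqrt{ST}\le\sqrt T+V^{1/3}T^{2/3},$$
and the two earlier bounds suffice.

Otherwise $m_0\ge1$, and we take $m=\lceil C_pm_0\rceil\le2C_pm_0$. Then $E\ge1$, and a full stage lasts
$$E(2n+2)\ge\frac{m^{p+2}}{C_pQ}\ge\frac TS$$
rounds. There are thus at most $S$ stages, and the run has variation at most $S-1\le V$.

If at least one epoch is played, the regret is at least a constant, depending only on $p$, times $T/m_0$. If none is played, then $T<2n+2\le4m^2$. In that case $T/m_0\le4C_p\sqrt T$, and the bound $\Omega(\sqrt T)$ applies. ∎
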